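# Possible spectra of the KKT pencil for nonconvex QCQP with one constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratically constrained quadratic program (QCQP) with one constraint, whose Lagrangian is strictly convex at some multiplier value $\hat\lambda\ge0$, can be solved through one eigenvalue of a matrix pencil. We ask what the other eigenvalues can be. Assume that the pencil is regular and shares no finite eigenvalue with the Hessian pair. We show that a finite self-conjugate multiset avoiding $\hat\lambda$ is part of such a spectrum, in some dimension, if and only if no nonzero strictly proper rational function with poles in the multiset is unimodal with mode $\hat\lambda$. We then determine two sharp thresholds. A nonreal eigenvalue $z$ can have multiplicity at least $m$ exactly when $z-\hat\lambda$ makes an angle less than $\pi/(m+1)$ with the real axis. If $m$ real multipliers, ordered by distance from $\hat\lambda$, lie on alternate sides of it, then the ratio of the largest distance to the smallest is at least a constant times $(9.28903\ldots)^m$. This is sharp up to the constant factor, and the base is the reciprocal of Halphen's "one-ninth" constant.

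**Keywords** QCQP · Inverse eigenvalue problem · Lagrange multipliers · Unimodal rational function · Halphen's constant

**Mathematics Subject Classification** 90C20 · 15A22 · 15A29 · 41A20

## 1 Introduction

We consider the QCQP with one constraint

$$
\begin{aligned}
&\underset{x\in\mathbb R^n}{\text{minimize}} && f(x):=x^\top Ax+2a^\top x,\\
&\text{subject to} && g(x):=x^\top Bx+2b^\top x+\beta\le 0,
\end{aligned}\tag{1}
$$

where $A,B$ are symmetric and possibly indefinite. Throughout, $A+\hat\lambda B\succ0$ for a given shift $\hat\lambda\ge0$. The case $B\succ0$ is the trust-region subproblem (TRS).

We call $(x,\lambda)\in\mathbb R^n\times\mathbb R$ a *stationary pair*, and $\lambda$ a *multiplier*, if $g(x)=0$ and $(A+\lambda B)x=-(a+\lambda b)$. Those with $\lambda\ge0$ are the KKT points at which the constraint is active. Every multiplier is an eigenvalue of the *KKT pencil*

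$$
M(\lambda)=\begin{bmatrix}\beta&b^\top&-(a+\lambda b)^\top\\ b&B&-(A+\lambda B)\\ -(a+\lambda b)&-(A+\lambda B)&O\end{bmatrix}.
$$

Adachi and Nakatsukasa [2] introduced this pencil, extending work on TRS [1,8]. They solve a strictly feasible problem (1) by computing one extremal eigenpair after a Möbius transformation based at $\hat\lambda$. Their analysis shows that no nonreal eigenvalue has its real part in the interval where $A+\lambda B\succ0$. For TRS, the second rightmost eigenvalue gives the local nonglobal minimizer when there is one [13,14], and such minimizers are studied for (1) in [3]. All these results concern the part of the spectrum next to the optimal multiplier $\lambda_*$.

In this paper we ask about the rest: *which configurations of eigenvalues can occur?* To our knowledge this question has not been raised for (1). There are restrictions far from $\lambda_*$, even on the real line. For instance, when the pencil is regular, the numbers $\lambda_*+1$, $\lambda_*-3$ and $\lambda_*+9$ are never all multipliers.

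Our first contribution is a characterization of the finite multisets that are part of a spectrum, with $n$ left free (Theorem 1). We exclude singular pencils and eigenvalues shared with $A+\lambda B$, both of which are nongeneric. The only obstructions are then unimodal rational functions. The same criterion describes the sets that occur as the complete list of real eigenvalues. In this language, the localization in [2] is the obstruction supplied by the Cauchy density.

Our second contribution is two sharp thresholds. For a nonreal eigenvalue of multiplicity $m$, the threshold is the angle $\pi/(m+1)$ (Theorem 2). For real multipliers that alternate around $\hat\lambda$, it is geometric growth at the rate $1/\Lambda=9.28903\ldots$ (Theorem 3). Here $\Lambda$ is Halphen's constant, which Gonchar and Rakhmanov [9] proved to be the rate of best rational approximation to $e^{-t}$ on $[0,\infty)$.

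The eigenvalues in question are critical points of the Lagrange dual function, so our problem is one of prescribing critical points of a rational function. This has been solved for Blaschke products by Heins [10], with a moment formulation by Semmler and Wegert [15], and for functions with only real critical points by Eremenko and Gabrielov [4]. Those results do not impose the condition that arises here, namely real poles whose residues change sign at $\hat\lambda$. Our tools are the duality and the exponential representation used in moment problems [11], an inequality of Fejér [5], and an identity that goes back to [6,7] for convex constraints.

Section 2 collects preliminaries. Section 3 proves the characterization and treats nonreal eigenvalues. Section 4 treats alternating multipliers.

*Notation.* We write $\|x\|_A^2=x^\top Ax$ for $A\succ0$. The pencil is *regular* if $\det M(\lambda)\not\equiv0$. Eigenvalues are finite and are counted with algebraic multiplicity.

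## 2 Preliminaries: the secular function and stationary pairs

Replacing $f$ by $f+\hat\lambda g$ translates all eigenvalues by $-\hat\lambda$ and preserves the objective values at stationary pairs. **In this section and in all proofs we therefore take $\hat\lambda=0$ and $A\succ0$.** Undoing the translation with a large $\hat\lambda$ makes any finite set of multipliers positive.

### 2.1 The secular function

Let $x(\lambda)=-(A+\lambda B)^{-1}(a+\lambda b)$ and $\gamma(\lambda)=g(x(\lambda))$. By [2, Thm. 3],

$$
\det M(\lambda)=(-1)^n\gamma(\lambda)\det(A+\lambda B)^2. \tag{2}
$$

We call the QCQP *reduced* if $M(\lambda)$ is regular and has no eigenvalue in common with $A+\lambda B$. Its eigenvalues are then exactly the zeros of $\gamma$. Some such condition is needed, since appending a decoupled variable creates a double eigenvalue at any nonzero real point. For every regular pencil, the nonreal eigenvalues are the nonreal zeros of $\gamma$.

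**Lemma 1** *The function $\gamma$ has the form*

$$
\gamma(\lambda)=c_0-c_1\lambda-\sum_{i=1}^k\frac{w_it_i}{(\lambda-t_i)^2},\qquad c_0\in\mathbb R,\quad c_1\ge0,\quad w_i>0, \tag{3}
$$

*with distinct nonzero real $t_i$. Conversely, every nonconstant function (3) comes from a reduced QCQP. It has $k$ variables if $c_1=0$, and $k+1$ otherwise.*

*Proof* An affine change of variables preserves $\gamma$, so assume $A=I$, $a=0$ and $B=\operatorname{diag}(e_i)$. Then

$$
\gamma(\lambda)=\beta-\sum_ib_i^2\,\frac{\lambda(2+\lambda e_i)}{(1+\lambda e_i)^2}.
$$

An index with $e_i=0$ contributes $-2b_i^2\lambda$. Any other index contributes $-b_i^2t_i^3/(\lambda-t_i)^2$ plus a constant, where $t_i=-1/e_i$. Collecting terms gives (3).

Conversely, take $e_i=-1/t_i$ and $b_i^2=w_i/t_i^2$. If $c_1>0$, add a variable with $e_{k+1}=0$ and $2b_{k+1}^2=c_1$. Choose $\beta$ to match $c_0$. The zeros of $\det(A+\lambda B)$ are simple and are double poles of $\gamma$, so the QCQP is reduced by (2). □

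For nonconstant $\gamma$ we have $\gamma'(0)=-c_1-2\sum w_i/t_i^2<0$. If also $\gamma(0)=0$, then $g(x(\lambda))<0$ for small $\lambda>0$. In that case the QCQP is strictly feasible, and the shift is its optimal multiplier by the global optimality conditions [12].

It is convenient to work also with

$$
\Gamma(\lambda):=-\lambda\gamma(\lambda)=-c_0\lambda+c_1\lambda^2+\sum_{i=1}^kw_i\frac{\lambda t_i}{(\lambda-t_i)^2}. \tag{4}
$$

**Lemma 2** *Let $\gamma$ be nonconstant. Then the following hold on $\mathbb R\setminus\{0\}$, away from poles.*

1. *$\Gamma(\lambda)+\Gamma(-\lambda)>0$.*
2. *Zeros of $\Gamma$ have multiplicity at most two, and $\Gamma''>0$ at a double zero.*
3. *$\Gamma<0$ strictly between two zeros of the same sign that are not separated by a pole.*

*Proof* The first claim follows termwise from (4). For the others, compute

$$
(\lambda^3\gamma')'=-3\lambda^2\Big(c_1+2\sum_i\frac{w_it_i^2}{(\lambda-t_i)^4}\Big)<0 .
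$$

At a multiple zero this gives $\lambda\gamma''<0$, which is the second claim. Between two zeros as in the third claim, $\lambda\gamma'$ changes sign exactly once, from positive to negative. Hence $\lambda\gamma>0$ there. □

### 2.2 Distances between stationary points

The next identity adapts the ones used in [6,7] to order stationary values.

**Lemma 3** *Let the pencil be regular, and let $(x_i,\lambda_i)$, $(x_j,\lambda_j)$ be stationary pairs with $\lambda_i\ne\lambda_j$. Then*

$$
0<\|x_j-x_i\|_A^2=\frac{\lambda_j+\lambda_i}{\lambda_j-\lambda_i}\,\big(f(x_j)-f(x_i)\big). \tag{5}
$$

*In particular $|\lambda_i|\ne|\lambda_j|$, and the multiplier of larger modulus has the larger objective value.*

*Proof* Put $y=x_j-x_i$. Expanding $f+\lambda_ig$ at $x_i$ and $f+\lambda_jg$ at $x_j$ gives

$$
f(x_j)-f(x_i)=y^\top(A+\lambda_iB)y=-y^\top(A+\lambda_jB)y. \tag{6}
$$

Eliminating $y^\top By$ gives the equality in (5). If $y=0$, then $Bx_i+b=0$ and $Ax_i+a=0$. Then $x(\lambda)\equiv x_i$ and $\gamma\equiv0$, contrary to regularity. □

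Write $K_{ij}$ for the fraction in (5). If $|\lambda_1|<|\lambda_2|<|\lambda_3|$, the triangle and Cauchy–Schwarz inequalities give $K_{13}\le K_{12}+K_{23}$. For $(1,-3,9)$ this reads $\frac54\le\frac12+\frac12$, which is false. Letting $\hat\lambda\to\lambda_*$ proves the example in the introduction.

## 3 Characterization of the realizable sets

Let $Z\subset\mathbb C\setminus\{\hat\lambda\}$ be a multiset of $N\ge1$ points, invariant under conjugation.

**Definition 1** $Z$ is *realizable* if it is contained in the spectrum of the KKT pencil of a reduced QCQP with $A+\hat\lambda B\succ0$.

By Lemma 1, this means that some nonconstant function (3) vanishes on $Z$ with the prescribed multiplicities.

### 3.1 Preparations

Let $\mathcal R_Z$ be the $N$-dimensional space of functions $P(t)/\prod_{z\in Z}(t-z)$, where $P$ is a real polynomial of degree less than $N$.

**Definition 2** A function $\psi\in\mathcal R_Z$ is *unimodal* (with mode $\hat\lambda$) if $\psi\not\equiv0$ and $(t-\hat\lambda)\psi'(t)\le0$ at every real $t$ that is not a pole.

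If $\psi$ has no real pole, this says that $\psi$ is a positive multiple of a unimodal probability density.

For a real rational function $\varphi$ without poles on $Z$, let $\langle\psi,\varphi\rangle$ be the sum of the residues of $\psi\varphi$ at the distinct points of $Z$. Then $\varphi$ vanishes on $Z$, with multiplicities, if and only if $\langle\psi,\varphi\rangle=0$ for all $\psi\in\mathcal R_Z$.

Write $\psi(t)=\psi_1/t+\psi_2/t^2+\cdots$ at infinity. For real $s\notin Z$, and for $\gamma$ as in (3) with all $t_i\notin Z$, the residue theorem gives

$$
\Big\langle\psi,\frac1{\lambda-s}\Big\rangle=-\psi(s),\qquad
\langle\psi,\gamma\rangle=c_0\psi_1-c_1\psi_2+\sum_iw_it_i\psi'(t_i). \tag{7}
$$

### 3.2 The unimodality criterion

**Theorem 1** *The following are equivalent.*

1. *$Z$ is realizable.*
2. *$\mathcal R_Z$ contains no unimodal function.*
3. *$Z$ is realized by a reduced, strictly feasible QCQP with optimal multiplier $\hat\lambda$ and at most $N+1$ variables.*
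4. *$Z$ is realized by a reduced, strictly feasible QCQP with optimal multiplier $\hat\lambda$ whose KKT pencil has no real eigenvalue outside $Z\cup\{\hat\lambda\}$.*

*Proof* Each of 3 and 4 implies 1.

*1 ⇒ 2.* Let a nonconstant $\gamma$ as in (3) vanish on $Z$, and suppose that $\psi\in\mathcal R_Z$ is unimodal. Pairing $\psi$ with $\gamma$ is not enough, since $\psi'$ might vanish at every $t_i$. We use instead the primitive

$$
d(\lambda)=c_0\lambda-\frac{c_1}{2}\lambda^2+\sum_{i=1}^k\frac{w_it_i}{\lambda-t_i}.
$$

Let $e=2$ if $c_1>0$, let $e=1$ if $c_1=0\ne c_0$, and let $e=0$ otherwise. For $v>0$, the function $d+v$ has $k+e\ge1$ zeros.

Now $d\to-\infty$ as $\lambda$ approaches $t_i$ from the side of the origin, and also at $e$ of the two ends of the real line. So for large $v$ all the zeros are real. There is one zero $s_i$ near each $t_i$, on the side of the origin, and there are $e$ zeros $s_{k+1},\dots,s_{k+e}$ that tend to infinity with $v$. For large $v$ none of them lies in $Z$, and hence

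$$
\frac{\gamma}{d+v}=\sum_{i=1}^{k+e}\frac1{\lambda-s_i}-\sum_{i=1}^k\frac1{\lambda-t_i}
$$

vanishes on $Z$. By (7),

$$
\sum_{i\le k}\big(\psi(s_i)-\psi(t_i)\big)+\sum_{i>k}\psi(s_i)=0 .
$$

Since $\psi'$ has finitely many zeros, $\psi$ strictly decreases as one moves away from the origin through an interval without poles. It also tends to $0$ at infinity. Thus every term above is positive for large $v$, a contradiction.

*2 ⇒ 3.* Put $Z_0=Z\cup\{0\}$ and $W=\{\psi\in\mathcal R_{Z_0}:\psi_1=0\}$, so that $\dim W=N$. For real $t\notin Z_0$, define $L_t\in W^*$ by $L_t(\psi)=t\psi'(t)$.

We claim that the convex cone generated by the $L_t$ is all of $W^*$. Otherwise it lies in a closed half-space, so some nonzero $\psi\in W$ has $t\psi'(t)\le0$ for all real $t\notin Z_0$. A simple pole at $0$ would make $t\psi'(t)$ change sign there. Thus $\psi\in\mathcal R_Z$, contradicting 2.

In particular, $0$ lies in the convex hull of the $L_t$. Carathéodory's theorem gives $\sum_{i=1}^kw_iL_{t_i}=0$ with $w_i>0$ and $1\le k\le N+1$. On $\mathcal R_{Z_0}$, the functional $\sum w_it_i\psi'(t_i)$ therefore equals $-c_0\psi_1$ for some $c_0$. By (7), the function (3) with these data and $c_1=0$ vanishes on $Z_0$. Lemma 1 and the remark after it give 3.

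*2 ⇒ 4.* We now know that $Z$ is realizable, so its real points have multiplicity at most two by Lemma 2. Raise each of these multiplicities to two. Condition 2 persists, because $\psi'$ changes sign at a real double pole of $\psi$.

Define $Z_0$, $W$ and $L_t$ as before. Choose a finite set $\mathcal P$ such that the $L_t$ with $t\in\mathcal P$ generate $W^*$ as a cone. Every element of $W^*$ is then a combination of these functionals with all coefficients positive. So there is a function (3), with $c_1=1$ and pole set $\mathcal P$, that vanishes on $Z_0$. Let $\Gamma_0$ be the associated function (4).

At each real point of $Z_0$, the function $\Gamma_0$ has a double zero with positive second derivative. It tends to $+\infty$ at $\mathcal P$ and at $\pm\infty$. Hence the real set $\{\Gamma_0\le0\}\setminus Z_0$ is compact. Enclose it in the interior of a finite union $J$ of nondegenerate compact intervals that avoids $Z_0\cup\mathcal P$.

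Add a pole of weight $\varepsilon^{3/2}$ at each point of $J\cap\varepsilon\mathbb Z$. The total new weight is $O(\sqrt\varepsilon)$. We can therefore restore the vanishing on $Z_0$ by changing $c_0$ and the weights on $\mathcal P$ by $O(\sqrt\varepsilon)$. For small $\varepsilon$ these weights stay positive. We check that the new function $\Gamma$ has no real zero outside $Z_0$.

- On $J$, the nearest new pole contributes at least a constant times $\varepsilon^{-1/2}$. The other terms have a sum that is bounded below, since $\lambda t/(\lambda-t)^2\ge-1/4$.
- On a small fixed neighborhood of $Z_0\cap\mathbb R$, the change is $O(\sqrt\varepsilon)$ in $C^2$. So $\Gamma$ is strictly convex near each of its prescribed double zeros.
- Elsewhere, $\Gamma_0$ is bounded below by a positive constant. The corrections are $O(\sqrt\varepsilon)\,\Gamma_0$, and the new poles contribute at least $-O(\sqrt\varepsilon)$.

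Lemma 1 now gives 4. □

Condition 2 is a question of semidefinite feasibility. With $p=\prod_{z\in Z}(t-z)$, it says that there is no nonzero $P$ of degree less than $N$ for which $(\hat\lambda-t)(P'p-Pp')$ is a sum of squares.

### 3.3 Nonreal eigenvalues

**Theorem 2** *Let $z$ be nonreal, and let $\theta\in(0,\pi/2]$ be the angle between $z-\hat\lambda$ and the real axis. There is a QCQP with $A+\hat\lambda B\succ0$ whose KKT pencil is regular and has $z$ as an eigenvalue of multiplicity at least $m$ if and only if*

$$
\theta<\frac{\pi}{m+1}.
$$

*In that case one can take $n\le2m+1$ and $\lambda_*=\hat\lambda$.*

*Proof* Let $Z$ consist of $m$ copies each of $z$ and $\bar z$. By (2) and Lemma 1, such a QCQP exists if and only if $Z$ is realizable.

The map $t\mapsto(t-z)/(t-\bar z)$, followed by a rotation, takes the extended real line to the unit circle $\{e^{\mathrm i\omega}\}$ and the points $0,\infty$ to $e^{\pm\mathrm i\theta}$ in some order. It identifies $\mathcal R_Z+\mathbb R$ with the real trigonometric polynomials of degree at most $m$. A unimodal function therefore exists exactly when some nonconstant such polynomial increases on one of the two arcs and decreases on the other.

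Up to sign, the derivative of such a polynomial is $(\cos\omega-\cos\theta)Q(\omega)$, where $Q\ge0$ is a nonzero trigonometric polynomial of degree at most $m-1$. Conversely, this product is the derivative of a trigonometric polynomial if and only if

$$
\cos\theta=\int_0^{2\pi}Q(\omega)\cos\omega\,d\omega\Big/\int_0^{2\pi}Q(\omega)\,d\omega .
$$

Following Fejér [5], write $Q=|\sum_{j=1}^m\xi_je^{\mathrm ij\omega}|^2$. The right side is then a Rayleigh quotient of the $m\times m$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. Its range is $[-\cos\frac\pi{m+1},\cos\frac\pi{m+1}]$. So a unimodal function exists if and only if $\theta\ge\pi/(m+1)$, and Theorem 1 applies. □

For $m=1$ the only excluded points are those with $\operatorname{Re}z=\hat\lambda$, and the obstruction is $\psi(t)=|t-z|^{-2}$. This is the fact behind [2, Thms. 5 and 7].

## 4 Multipliers on both sides of the shift

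Suppose that $Z$ consists of distinct real points $z_j$, and that $\psi=\sum\alpha_j/(t-z_j)$ is unimodal with mode $0$. Its behavior at the poles and at infinity forces

$$
\alpha_jz_j\ge0\ \text{ for all } j,\qquad \sum_j\alpha_j=0 . \tag{8}
$$

So every such set lying on one side of the shift is realizable. Restrictions arise when both sides are used.

**Definition 3** Real numbers $\lambda_1,\dots,\lambda_m$ *alternate* around $\hat\lambda$ if the differences $\lambda_j-\hat\lambda$ are nonzero, alternate in sign and strictly increase in modulus.

By Lemma 3, ordering multipliers by distance from $\hat\lambda$ is the same as ordering the stationary points by objective value. The side also has a meaning when $\hat\lambda=\lambda_*>0$. By (6), $\lambda_j<\lambda_*$ exactly when the segment from the solution $x_*$ to $x_j$ is feasible.

Define

$$
h(r)=\sum_{l=1}^\infty\frac{l\,r^l}{1-(-r)^l},\qquad 0\le r<1 .
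$$

Each term increases with $r$. *Halphen's constant* $\Lambda=0.10765\ldots$ is the unique root of $h(\Lambda)=1/8$; see [9]. We use nothing about $\Lambda$ beyond this equation.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. If $A+\hat\lambda B\succ0$, the KKT pencil is regular, and the multipliers $\lambda_1,\dots,\lambda_m$ alternate around $\hat\lambda$, then*

$$
\frac{|\lambda_m-\hat\lambda|}{|\lambda_1-\hat\lambda|}\ge c\,\Lambda^{-m}. \tag{9}
$$

*The bound is sharp up to the value of $c$. More precisely, for $q>1$ the sets $\{\hat\lambda+(-q)^j:1\le j\le m\}$ are realizable for all $m$ if and only if $q\ge1/\Lambda$.*

We prove the "if" part in Sect. 4.1 and the bound (9) in Sect. 4.2. The "only if" part follows from (9).

### 4.1 Realizing the geometric progression

Let $q\ge1/\Lambda$, $r=1/q$, $z_j=(-q)^j$, and $t_k=-(-q)^k$ for $k\in\mathbb Z$. No $t_k$ equals a $z_j$. Expanding $-y/(1+y)^2=\sum_{l\ge1}l(-y)^l$ and summing geometric series gives

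$$
\sum_{k\in\mathbb Z}\frac{z_jt_k}{(z_j-t_k)^2}
=-\frac14+2\sum_{k\ge1}\frac{-(-r)^k}{(1+(-r)^k)^2}
=2h(r)-\frac14\le0 . \tag{10}
$$

Suppose that $\psi=\sum_{j=1}^m\alpha_j/(t-z_j)$ is unimodal. By (8) and (10),

$$
\sum_{k\in\mathbb Z}t_k\psi'(t_k)=\Big(\frac14-2h(r)\Big)\sum_{j=1}^m\frac{\alpha_j}{z_j}\ge0 .
$$

But every term on the left is nonpositive, and only finitely many vanish. This is a contradiction, so $\{z_1,\dots,z_m\}$ is realizable by Theorem 1. □

### 4.2 The lower bound

Let $(x_j,\lambda_j)$, $1\le j\le m$, be stationary pairs whose multipliers alternate around $0$. For $1\le k<m$ and $i<j$, put

$$
\delta_k=f(x_{k+1})-f(x_k),\qquad r_k=\Big|\frac{\lambda_k}{\lambda_{k+1}}\Big|,\qquad \sigma_k=\frac{1+r_k}{1-r_k},\qquad \rho_{ij}=r_i\cdots r_{j-1}.
$$

We have $0<r_k<1$, and $\delta_k>0$ by Lemma 3. Call a tuple $(i,j,i',j',k)$ *admissible* if

$$
1\le i\le k<j\le m,\qquad i'\in\{i-1,i\},\qquad j'\in\{j-1,j\},\qquad 1\le i'<j'\le m-1 .
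$$

To such a tuple attach the positive number

$$
T=\frac{\delta_k}{\sqrt{\delta_{i'}\delta_{j'}}}\,\sqrt{\sigma_{i'}\sigma_{j'}}\;\frac{2\rho_{ij}}{1-(-1)^{j-i}\rho_{ij}} .
$$

**Lemma 4** *The sum of $T$ over all admissible tuples is at most $m-1$.*

*Proof* Let $s_k=\sqrt{\sigma_k/\delta_k}$ for $1\le k<m$, let $s_0=s_m=0$, and put $v_j=(-1)^j(s_{j-1}+s_j)$. Then $v_1+\dots+v_k=(-1)^ks_k$. In particular $\sum v_j=0$, so

$$
\sum_{i<j}v_iv_j\|x_j-x_i\|_A^2=-\Big\|\sum_jv_jx_j\Big\|_A^2\le0 .
$$

By (5),

$$
\|x_j-x_i\|_A^2=(\delta_i+\dots+\delta_{j-1})\Big(1+\frac{2(-1)^{j-i}\rho_{ij}}{1-(-1)^{j-i}\rho_{ij}}\Big).
$$

The summand $1$ in the last factor contributes $\sum_k\delta_k(\sum_{i\le k}v_i)(\sum_{j>k}v_j)=-\sum_k\sigma_k$. In the other summand, the sign $(-1)^{j-i}$ cancels the sign of $v_iv_j$. Hence

$$
\sum_{i\le k<j}(s_{i-1}+s_i)(s_{j-1}+s_j)\,\delta_k\,\frac{2\rho_{ij}}{1-(-1)^{j-i}\rho_{ij}}\le\sum_k\sigma_k .
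$$

Expand the left side into terms containing $s_{i'}s_{j'}$. The nonzero terms with $i'<j'$ are the numbers $T$. Those with $i'=j'$ sum to $\sum_k2r_k\sigma_k/(1+r_k)=\sum_k(\sigma_k-1)$. □

*Proof of (9).* All implied constants below are absolute. Put $y_k=\log(r_k/\Lambda)$ and $Y=\sum_{k=1}^{m-1}y_k$. We must bound $Y$ from above.

*Step 1: the ends of the sequence.* Pass to a block of consecutive multipliers for which $Y$ is largest. Since $y_k<\log(1/\Lambda)$, we may assume $Y>0$ and $m\ge4$. By maximality, every initial and every final partial sum of the $y_k$ is nonnegative. With $\nu_k=\min(k,m-k)$, this gives $|y_k|\le\nu_k\log(1/\Lambda)$.

Apply Lemma 4 to $\lambda_k,\lambda_{k+1},\lambda_{k+2}$, keep one term at a time, and use $2r/(1+r)\ge r$. We obtain

$$
r_k\sqrt{\sigma_k\sigma_{k+1}\delta_k/\delta_{k+1}}\le2,\qquad
r_{k+1}\sqrt{\sigma_k\sigma_{k+1}\delta_{k+1}/\delta_k}\le2 .
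$$

Since every $\sigma_k>1$, it follows that

$$
y_k,\quad\log r_k,\quad\log\sigma_k,\quad\log(\delta_{k+1}/\delta_k)\quad\text{are all }O(\nu_k). \tag{11}
$$

*Step 2: averaging over translates.* For $1\le l\le m-3$, let $\mathcal T_l$ be the set of admissible tuples with $j=i+l$ and $2\le i\le m-1-l$. Sums over $i$ below run through this range. For each $i$ there are $n_l$ choices of $(i',j',k)$, where $n_1=3$ and $n_l=4l$ for $l\ge2$.

If all $\delta_k$ were equal and all $r_k=\Lambda$, the value of $T$ on $\mathcal T_l$ would be

$$
\tau_l=\frac{1+\Lambda}{1-\Lambda}\cdot\frac{2\Lambda^l}{1-(-\Lambda)^l}.
$$

The equation $h(\Lambda)=1/8$ gives

$$
\sum_{l\ge1}n_l\tau_l=\frac{1+\Lambda}{1-\Lambda}\Big(8h(\Lambda)-\frac{2\Lambda}{1+\Lambda}\Big)=1 . \tag{12}
$$

We now evaluate $\sum_{\mathcal T_l}\log T$. For $-1\le e\le l$, let $S(e)=\sum_i\log\delta_{i+e}$. By (11), $S(e+1)-S(e)=\log(\delta_{m-1}/\delta_1)+O(l^2)$ for $e<l$. So for fixed offsets of $i',j',k$ from $i$, the factors $\delta$ contribute

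$$
\Big(k-\frac{i'+j'}2\Big)\log\frac{\delta_{m-1}}{\delta_1}+O(l^3).
$$

The coefficients $k-(i'+j')/2$ sum to zero over the $n_l$ choices, by the reflection $u\mapsto i+j-1-u$.

Also by (11), replacing $\sum_i\log\sigma_{i+e}$ or $\sum_i\log r_{i+e}$ by the sum over all indices $1,\dots,m-1$ costs $O(l^2)$. Altogether,

$$
\frac1{n_l}\sum_{\mathcal T_l}\log T=\sum_{k=1}^{m-1}\log(2\sigma_kr_k^l)-\sum_i\log\big(1-(-1)^l\rho_{i,i+l}\big)+O(l^3). \tag{13}
$$

*Step 3: convexity.* Let $l$ be even. Then $\log(2\sigma_kr_k^l)$ is convex and increasing in $y_k$, and $-\log(1-\rho)$ is convex and increasing in $\log\rho$. Bound both by their tangents, at $r_k=\Lambda$ and at $\rho=\Lambda^l$. We have $Y>0$ and $\sum_i\log(\rho_{i,i+l}/\Lambda^l)=lY+O(l^3)$. So the right side of (13) is at least $(m-1)\log\tau_l-O(l^3)$.

Let $l$ be odd. Convexity of $u\mapsto\log(1+e^u)$ gives

$$
\log(1+\rho_{i,i+l})\le\frac1l\sum_{k=i}^{i+l-1}\log(1+r_k^l).
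$$

Hence the right side of (13) is at least $\sum_kF_l(y_k)-O(l^3)$, where

$$
F_l(y)=\log\Big(\frac{1+r}{1-r}\cdot\frac{2r^l}{1+r^l}\Big),\qquad r=\Lambda e^y\in(0,1).
$$

The function $F_l$ is increasing, and

$$
F_l''=\frac r{(1+r)^2}+\frac r{(1-r)^2}-\frac{l^2r^l}{(1+r^l)^2}>0,
$$

because $l\,r^{(l-1)/2}\le1+r+\dots+r^{l-1}\le1/(1-r)$. Thus $\sum_kF_l(y_k)\ge(m-1)\log\tau_l+F_l'(0)Y$. Here $F_l'(0)>0$, and $F_1'(0)=1/(1-\Lambda)>1$.

Since $|\mathcal T_l|=n_l(m-2-l)$ and $\log\tau_l=O(l)$, the two cases give

$$
\sum_{\mathcal T_1}\log\frac T{\tau_1}\ge3Y-O(1),\qquad
\sum_{\mathcal T_l}\log\frac T{\tau_l}\ge-O(l^4)\quad(l\ge2). \tag{14}
$$

*Step 4: summation.* Insert $T\ge\tau_l\,(1+\log(T/\tau_l))$ and (14) into Lemma 4. As $\tau_l=O(\Lambda^l)$, we obtain

$$
m-1\ge\sum_{l=1}^{m-3}n_l\tau_l\,(m-2-l)+3\tau_1Y-O(1).
$$

Extending the sum to all $l\ge1$ adds only nonpositive terms. By (12) the extended sum is $m-O(1)$. Therefore $Y=O(1)$, which proves (9) and completes the proof of Theorem 3. □

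Letting $\hat\lambda\to\lambda_*$ shows that (9) also holds for multipliers that alternate around $\lambda_*$ when $A+\lambda_*B$ is singular (the hard case).

### 4.3 A bound in terms of the data

For $B\ne O$, let $\kappa$ be the ratio of the largest to the smallest modulus of the nonzero eigenvalues of $(A+\hat\lambda B)^{-1}B$.

**Corollary 1** *If $B\ne O$, $A+\hat\lambda B\succ0$ and the KKT pencil is regular, then every sequence of multipliers that alternates around $\hat\lambda$ has length*

$$
m\le\frac{\log\kappa}{\log(1/\Lambda)}+C,
$$

*where $C$ is an absolute constant. The coefficient of $\log\kappa$ cannot be reduced.*

*Proof* We claim that for $1<j<m$, the pencil $A+\lambda B$ has an eigenvalue with modulus in $[\,|\lambda_{j-1}|,|\lambda_{j+1}|\,]$. Otherwise $\lambda_{j-1},\lambda_j,\lambda_{j+1}$ are zeros of $\Gamma$. Then the third part of Lemma 2 gives $\Gamma(-\lambda_j)<0$, while the first gives $\Gamma(-\lambda_j)>0$. This proves the claim. For $m\ge6$, it gives with (9)

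$$
\kappa\ge|\lambda_{m-2}/\lambda_3|\ge c\,\Lambda^{-(m-4)}.
$$

For sharpness, fix $q>1/\Lambda$, so that (10) is strict. With $t_k$ and $z_j$ as in Sect. 4.1, there is a $k_0\ge1$, depending only on $q$, such that

$$
\Gamma(\lambda)=\sum_{k=-k_0}^{m+k_0}\frac{\lambda t_k}{(\lambda-t_k)^2}
$$

is negative at $z_1,\dots,z_m$. By Lemma 1, this function comes from a reduced QCQP with $\kappa=q^{m+2k_0}$.

Let $I_j$ be the component of $\{\Gamma\le0\}$ that contains $z_j$. It is a compact interval between the poles $t_{j-1}$ and $t_{j+1}$. By Lemma 2, $I_j\cap(-I_{j+1})=\emptyset$. Taking one endpoint of each $I_j$ therefore gives $m$ alternating multipliers. Now let $m\to\infty$ and then $q\downarrow1/\Lambda$. □

## 5 Conclusion and discussion

For reduced QCQP with a positive definite shift, we characterized the finite sets that can appear among the eigenvalues of the KKT pencil: the only obstructions are unimodal rational functions. We also found the exact angle at which a nonreal eigenvalue of given multiplicity becomes possible, and the exact exponential rate at which alternating multipliers must spread.

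Three questions remain. First, Theorem 1 leaves the dimension free and allows additional nonreal eigenvalues, so it does not settle the problem of prescribing the entire spectrum for fixed $n$. Second, we have not determined the best constant $c$ in (9). Third, Halphen's constant enters our proof only through the series $h$, and we do not know a direct link between alternating multipliers and rational approximation of $e^{-t}$.

## References

1. Adachi, S., Iwata, S., Nakatsukasa, Y., Takeda, A.: Solving the trust-region subproblem by a generalized eigenvalue problem. SIAM J. Optim. **27**(1), 269–291 (2017)
2. Adachi, S., Nakatsukasa, Y.: Eigenvalue-based algorithm and analysis for nonconvex QCQP with one constraint. Math. Program. **173**, 79–116 (2019)
3. Ai, W., Zhang, M., Yuan, J.: New results on the local-nonglobal minimizers of the generalized trust-region subproblem. arXiv:2409.01697 (2024)
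4. Eremenko, A., Gabrielov, A.: Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry. Ann. Math. **155**, 105–129 (2002)
5. Fejér, L.: Über trigonometrische Polynome. J. Reine Angew. Math. **146**, 53–82 (1916)
6. Forsythe, G.E., Golub, G.H.: On the stationary values of a second-degree polynomial on the unit sphere. J. Soc. Ind. Appl. Math. **13**(4), 1050–1068 (1965)
7. Gander, W.: Least squares with a quadratic constraint. Numer. Math. **36**, 291–307 (1981)
8. Gander, W., Golub, G.H., von Matt, U.: A constrained eigenvalue problem. Linear Algebra Appl. **114/115**, 815–839 (1989)
9. Gonchar, A.A., Rakhmanov, E.A.: Equilibrium distributions and degree of rational approximation of analytic functions. Math. USSR Sb. **62**(2), 305–348 (1989)
10. Heins, M.: On a class of conformal metrics. Nagoya Math. J. **21**, 1–60 (1962)
11. Krein, M.G., Nudelman, A.A.: The Markov Moment Problem and Extremal Problems. American Mathematical Society, Providence (1977)
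12. Moré, J.J.: Generalizations of the trust region problem. Optim. Methods Softw. **2**(3–4), 189–209 (1993)
13. Rontsis, N., Goulart, P.J., Nakatsukasa, Y.: An active-set algorithm for norm constrained quadratic problems. arXiv:1906.04022 (2019)
14. Salahi, M., Taati, A., Wolkowicz, H.: Local nonglobal minima for solving large-scale extended trust-region subproblems. Comput. Optim. Appl. **66**, 223–244 (2017)
15. Semmler, G., Wegert, E.: Finite Blaschke products with prescribed critical points, Stieltjes polynomials, and moment problems. arXiv:1703.01126 (2017)
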